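# Minimax Rates for Average-Reward Categorical Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaya, Pourghani, Gupta and Hashemi showed that average-reward categorical temporal-difference learning with an estimated gain has expected Cramér residual $\tilde O(N^{-1/10})$ after $N$ Markovian transitions. We determine the minimax residual for their problem jointly in $N$, the grid width $W$ and the grid stride $\varsigma$. Over chains with bounded hitting times, it is of order

$$
\frac1{\sqrt{WN}}+\min\Bigl\{\frac1{WN^{1/4}},\ \frac1{W\varsigma^{1/4}N^{3/8}},\ \frac1{\sqrt{W\varsigma N}}\Bigr\},
$$

with no logarithmic gap. When the gain is known, the minimax rate is the first term alone. The upper bound is attained in one pass by averaging the usual categorical update and smoothing the result with a quantile-dependent bandwidth. The method needs no knowledge of the chain and converges almost surely to a deterministic fixed point. For nondegenerate rewards, we also bound the distance to the fixed point and prove a matching lower bound on fine grids.

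## 1 Introduction

Distributional reinforcement learning (DRL) replaces expected returns by laws, often stored as probabilities on a finite grid. Kaya et al. [1] carried this construction over to the bias of an average-reward problem. Their projected operator $\mathcal G$ centers rewards by the gain and is non-expansive in the supremum-Cramér metric. Their main theorem [1, Theorem 21] couples a temporal-difference (TD) recursion with a gain estimate. It proves almost-sure (a.s.) convergence to a random fixed point, with expected residual $\tilde O(N^{-1/10})$.

General methods for non-expansive maps have since reached $\tilde O(N^{-1/2})$ on a fixed grid [3]. This leaves the role of the grid open. The grid must be widened to reduce clipping and refined to reduce interpolation error, yet the metric in which the coupled map is non-expansive weights the gain by $\varsigma^{-1/2}$. Bounds obtained in that metric diverge under refinement.

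We find the exact dependence on both grid parameters. Widening the grid reduces the optimal residual. Refining it is free when the gain is known, but has an unavoidable cost otherwise. Intuitively, clipping creates atoms at the endpoints, and backups copy them to locations that depend on the gain. An optimal estimator blurs these copies, and blurs more as it moves away from the endpoints.

**Contributions.**

1. We show that the averaged categorical recursion has residual $O((WN)^{-1/2})$ with a known gain and $O((W\varsigma N)^{-1/2})$ with an online gain estimate (Theorem 2). Aperiodicity and finitely supported rewards are not needed.
2. We add a smoothing step that attains the rate in the abstract, and prove that no estimator does better (Theorem 4). This is our main result.
3. We obtain matching bounds on the distance to the fixed point (Theorem 6) and identify the a.s. limit even when fixed points are not unique (Theorem 7).

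## 2 Related work

Categorical DRL and its Cramér analysis originate in [6, 7]. Sharp rates are available under discounting [8, 9], where the operator contracts. The undiscounted guarantees of [1] rest on stochastic Krasnosel'skiĭ–Mann theory [4, 5]. For general non-expansive maps with Markovian samples, Kaya et al. [2] reach residual $\varepsilon$ with $\tilde O(\varepsilon^{-3})$ transitions.

The closest later work is by Sarkar and Aggarwal [3], who obtain $\tilde O(\varepsilon^{-2})$ on a finite sample space and prove that the exponent is optimal. Their residual bound scales with the noise level of the sampled map. For the coupled map of [1], this level is at least $\varsigma^{-1/2}$ times the standard deviation of the reward. The resulting bound is therefore no better than order $(\varsigma N)^{-1/2}$, and it also depends on the probability of the rarest transition. Our bound is smaller by a factor of order at least $\sqrt W$, has no logarithms, and tends to zero uniformly in $\varsigma$. Our lower bounds are built from instances of $\mathcal G$ itself.

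Several of our tools are classical. We use iterate averaging [10] (see [11] for a recent scalar TD analysis), Poisson-equation decompositions [12], and Le Cam's method [15]. The random walk of Section 3 is a form of Siegmund duality [14]. The energy argument in Appendix A is a pathwise version of the quadratic-form argument for average-cost TD [13]. Our smoothing step resembles variable-bandwidth kernel estimation [16], and its analysis adapts the Caccioppoli inequality of elliptic regularity theory.

## 3 Preliminaries

**The process.** A fixed policy induces a Markov reward process on $\mathcal S=\{1,\dots,m\}$. Given the past $\mathcal F_k$, the law of $(R_k,S_{k+1})\in[0,1]\times\mathcal S$ depends only on $S_k$. The transition matrix $P$ is irreducible, with stationary law $\mu$ and gain $\bar r$. The initial state is arbitrary. Put

$$
T_i=\min\{k\ge0:S_k=i\},\qquad \tau=1+\max_{i,j}\mathbb E_jT_i .
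$$

The return-time formula gives $1/\mu_i\le\tau$, so $m\le\tau$. The bias $v(j)=\mathbb E_j\sum_{k<T_1}(R_k-\bar r)$ solves the Poisson equation and satisfies $|v|\le\tau-1$. Hence

$$
\xi_k=R_k-\bar r+v(S_{k+1})-v(S_k)
$$

is a martingale difference with $|\xi_k|\le2\tau$. We write $\sigma^2=\sum_i\mu_i\mathbb E_i\xi_0^2$ for the asymptotic variance of the rewards. The mean $\bar R_k$ of the first $k$ rewards satisfies

$$
k(\bar R_k-\bar r)=\sum_{l<k}\xi_l+v(S_0)-v(S_k),\qquad \|\bar R_k-\bar r\|_{L^2}\le4\tau/\sqrt k. \tag{1}
$$

**The operator.** The grid $\theta_1<\dots<\theta_d$ has stride $\varsigma$ and width $W=d\varsigma$. We assume $\varsigma\le1$ and $W\ge2$ throughout. A family $p\in\Delta_d^{\mathcal S}$ assigns a law on the grid to each state.

Let $\mathbb L=\varsigma\mathbb Z$, and let $[b]$ be the unbiased random rounding of $b$ to its neighbors in $\mathbb L$. If $X\sim u\in\Delta_d$, the categorical backup $\Pi_bu$ is the law of $X+[b]$ clipped to $[\theta_1,\theta_d]$. The operators of [1] are

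$$
\mathcal G_g(p)_i=\mathbb E_i[\Pi_{R_0-g}\,p_{S_1}],\qquad \mathcal G=\mathcal G_{\bar r}.
$$

We write $\ell$ for the supremum-Cramér metric and $\operatorname{res}(p)=\ell(p,\mathcal Gp)$.

**Cumulative coordinates.** We identify $p$ with the rescaled distribution functions

$$
F_i(x)=W\sum_{l:\,l\varsigma\le x}p_{i,l},\qquad x\in\mathbb L.
$$

They equal $0$ for $x\le0$ and $W$ for $x\ge W$. Put $I=\mathbb L\cap(0,W)$. The inner product, its norm $\|\cdot\|=\|\cdot\|_2$, and $\|\cdot\|_1$ all give mass $\varsigma$ to each point of $\mathbb L$. Thus $\ell(p,p')=W^{-1}\max_i\|F_i-F'_i\|$.

Let $\mathsf S_bf(x)=\mathbb Ef(x-[b])$. This operator is non-expansive in $\|\cdot\|$. Clipping does not change a distribution function on $I$, so $\Pi_b$ acts there as $\mathsf S_b$.

For $g\in[0,1]$, let $\mathbf P_g$ be the Markov kernel on $\mathcal S\times\mathbb L$ that moves $z=(i,x)$ to $z'=(S_1,x-[R_0-g])$, with $S_0=i$. It moves $x$ by at most $2$, commutes with lattice translations, and preserves the measure giving mass $\mu_i\varsigma$ to $(i,x)$. We denote the integral and $L^2$ norm for this measure by $\int$ and $\|\cdot\|_\mu$. With $\rho_g(F)=\mathbf 1_I(\mathbf P_gF-F)$,

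$$
W\ell(p,\mathcal G_gp)=\max_i\|\rho_g(F)_i\|\le\sqrt\tau\,\|\rho_g(F)\|_\mu. \tag{2}
$$

Finally, the convex function $K(F)=1+\max_{i,\,x\in I}|F_i(x)-x|$ measures deviation from the uniform law. Since $|F_i(x)-F_j(y)|\le|x-y|+2K(F)-2$,

$$
|F_i(x)-F_j(y)|\le\begin{cases}2K(F),&|x-y|\le2,\\4K(F),&|x-y|\le4.\end{cases} \tag{3}
$$

Unless stated otherwise, $c$ and $C$ are positive absolute constants.

## 4 An averaged categorical recursion

A *run of length $n\ge4$* starts from the uniform law in every state and applies the update of [1] with step size $\alpha=n^{-1/2}$:

$$
p_{k+1,S_k}=(1-\alpha)p_{k,S_k}+\alpha\,\Pi_{R_k-g_k}\,p_{k,S_{k+1}}. \tag{4}
$$

Other blocks are unchanged, and the output is $\bar p=n^{-1}\sum_{k<n}p_k$, with coordinates $\bar F$. We require $g_k\in[0,1]$ to be $\mathcal F_k$-measurable with

$$
\|g_k-\bar r\|_{L^2}\le6\tau/\sqrt{k+1},\qquad 0\le k<n. \tag{5}
$$

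By (1), this allows the true gain, the running mean $\bar R_k$ with $g_0=0$, and the mean of $n$ rewards observed before the run.

The first result says that the iterates stay within $O(1/W)$ of the uniform distribution function. By (3), their sampling noise then has Cramér norm $O(W^{-1/2})$.

**Proposition 1 (Confinement).** *In every run, $K^*=\max_{k\le n}K(F_k)$ satisfies $\|K^*\|_{L^2}\le C\tau^{3/2}$.*

**Theorem 2 (Averaged recursion).**

*(a) If $g_k\equiv g$ is $\mathcal F_0$-measurable, then $\mathbb E\|\rho_g(\bar F)_i\|^2\le C\tau^5W/n$ for every $i$. In particular, with a known gain,*

$$
\mathbb E\operatorname{res}(\bar p)\le C\tau^3(Wn)^{-1/2}.
$$

*(b) For all gain estimates satisfying (5), including the online running mean,*

$$
\mathbb E\operatorname{res}(\bar p)\le C\tau^3W^{-1/2}\min\{n^{-1/4},(\varsigma n)^{-1/2}\}.
$$

*Proof sketch.* Without clipping, (4) has linear solutions whose offsets follow scalar TD. A maximum principle compares $F_k$ with these solutions and gives Proposition 1. Since $\mathcal G_g$ is linear, the residual of the average is the average residual, which telescopes up to martingale terms and the gain error. Appendix A gives the full proofs.

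## 5 The optimal residual when the gain is unknown

Define

$$
\mathfrak r_n=\frac1{\sqrt{Wn}}+\min\Bigl\{\frac1{Wn^{1/4}},\ \frac1{W\varsigma^{1/4}n^{3/8}},\ \frac1{\sqrt{W\varsigma n}}\Bigr\}.
$$

The minimum switches branches at $n=\varsigma^{-2}$ and $n=W^4\varsigma^{-2}$. When $\varsigma\le1/W$, it dominates the first term for all $n\ge W^2$, so all three regimes occur. Theorem 2(b) has order $\mathfrak r_n$ in the last regime. To reach it in the others, we smooth the output.

**The filter.** Fix a non-decreasing $C^2$ function $\chi$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\phi_L(y)=\chi(y/L)\chi((W-y)/L)$. Given $F$ and $\delta=n^{-1/2}$, set

$$
h_{-1}=\varsigma,\qquad h_j=4^j\varsigma\lceil\delta/\varsigma\rceil,\qquad L_j=100K(F)\sqrt{h_j/\delta}\qquad(j\ge0).
$$

Let $J$ be the first $j\ge0$ with $h_j\ge1$, so that $h_J\le4$. The functions

$$
\psi_{-1}=1-\phi_{L_0},\qquad \psi_j=\phi_{L_j}-\phi_{L_{j+1}}\ \ (0\le j<J),\qquad \psi_J=\phi_{L_J}
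$$

are non-negative and sum to one. Put $\Psi_j(y)=\int_0^y\psi_j$, and let $B_hf(x)$ be the average of $f(x-y)$ over $y\in\mathbb L\cap[0,h)$. The filter acts statewise by

$$
\mathcal M_nF=\sum_{j=-1}^JB_{h_j}\Psi_j(F). \tag{6}
$$

It splits each law into quantile bands and smooths each band separately. The bandwidth grows quadratically with the distance to the nearer endpoint, until it reaches order one.

**Proposition 3 (Robustness to the gain).** *For every categorical family $F$, $\mathcal M_nF$ is a categorical family. For all $g,g'\in[0,1]$,*

$$
\|\rho_{g'}(\mathcal M_nF)\|_\mu\le C\|\rho_g(F)\|_\mu+CK(F)\bigl(1+\sqrt n\,|g-g'|\bigr)W\mathfrak r_n .
$$

**The estimator.** For $n=4,8,16,\dots$, perform a run of length $n$ on transitions $n,\dots,2n-1$, with the gain frozen at $\bar R_n$. After $N\ge8$ transitions, let $\bar p_N$ and $\hat g_N$ be the output and gain of the last completed run, and let $\hat p_N=\mathcal M_n\bar p_N$. The length of that run exceeds $N/4$. Each transition enters at most one categorical update, and the memory is $O(md)$.

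**Theorem 4 (Minimax residual).** *Fix any grid and any $N\ge8$.*

*(a) For every Markov reward process,*

$$
\mathbb E\operatorname{res}(\hat p_N)\le C\tau^3\,\mathfrak r_N,\qquad \mathbb E|\hat g_N-\bar r|\le8\tau/\sqrt N .
$$

*(b) For every possibly randomized estimator $p\in\Delta_d^{\mathcal S}$ based on $(S_0,R_0,\dots,S_N)$, there is a process with $\tau\le3$ such that*

$$
\mathbb E\operatorname{res}(p)\ge c\,\mathfrak r_N .
$$

*If the estimator is also given $\bar r$, the same holds with $(WN)^{-1/2}$ in place of $\mathfrak r_N$.*

The processes in (b) are aperiodic, with at most two states and two reward values, so they lie in the model of [1]. Together with Theorem 2(a), the theorem identifies the minimax rate both with and without knowledge of the gain. For large $N$, the two rates differ by a factor of order $\varsigma^{-1/2}$.

*Proof sketch.* Part (a) combines Theorem 2(a) with Proposition 3. For (b), take a centered reward on a coarse lattice. A small residual forces a jump in $F$ at the endpoint and forces that jump to repeat along the lattice. A small residual for a nearby gain forces the repeated jumps to be small. A discrete interpolation inequality quantifies the conflict. Appendix B gives the full proofs.

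## 6 Estimating the projected fixed point

For a general non-expansive map, a small residual gives no rate for the distance to a fixed point. Here an exit-time estimate provides one.

**Proposition 5 (Residual conversion).** *Suppose $\sigma>0$. If $f$ vanishes outside $\mathcal S\times I$ and $q\in\{1,2\}$, then*

$$
\max_i\|f_i\|_q\le C\tau^3\sigma^{-2}W^2\max_i\|\mathbf 1_I(\mathbf P_{\bar r}f-f)_i\|_q .
$$

*Consequently $\mathcal G$ has a unique fixed point $p^\star$. Its coordinates satisfy $K(F^\star)\le3+2\tau$.*

**Theorem 6 (Minimax distance).** *Let $N\ge8$ and*

$$
\mathfrak d_N=\frac1{\sqrt W}\min\Bigl\{1,\ \frac W{N^{1/4}},\ \frac{W^2}{\sqrt{\varsigma N}}\Bigr\}.
$$

*(a) If $\tau\le\tau_0$ and $\sigma\ge\sigma_0>0$, then $\mathbb E\,\ell(\bar p_N,p^\star)\le C(\tau_0,\sigma_0)\,\mathfrak d_N$.*

*(b) If $\varsigma\le10^{-3}$, every estimator has $\mathbb E\,\ell(p,p^\star)\ge c\,\mathfrak d_N$ on some one-state process with $\sigma\ge1/10$.*

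On such grids, order $W^4$ transitions are needed in the worst case to improve on the uniform law by more than a constant factor. Our last result also covers $\sigma=0$.

**Theorem 7 (Almost-sure selection).** *For every process and grid, $\hat g_N\to\bar r$ a.s. Both $\bar p_N$ and $\hat p_N$ converge a.s. to the unique fixed point of $\mathcal G$ that minimizes the sum over states of squared Cramér distances to the uniform law.*

The proofs are in Appendix C.

## 7 Conclusion

We determined the minimax residual of average-reward categorical policy evaluation in the sample size, grid width and stride, and isolated the cost of an unknown gain. Our guarantees concern averaged iterates. We make no claim about the raw last iterate under the step sizes of [1]. The dependence on $\tau$ and $\sigma$ is not optimized, and Theorem 6(b) is proved only for fine grids. Sharp chain dependence, function approximation and control are natural next questions.

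## Appendix A. Proofs of Section 4

We begin with the effect of changing a shift.

**Lemma 8.** *Let $f:\mathbb L\to\mathbb R$ be non-decreasing, with total increase at most $V$ and increase at most $\Lambda$ on every interval of length $4$. Let $h\in\mathbb L\cap(0,4]$, $b,b'\in[-1,1]$ and $t=|b-b'|$. Then $w=(\mathsf S_b-\mathsf S_{b'})B_hf$ satisfies*

$$
\|w\|_1\le Vt,\qquad \|w\|^2\le V\Lambda\,t\min\{1,t/h\}.
$$

*Proof.* The value $\mathsf S_bB_hf(x)$ is the piecewise linear interpolant of $B_hf$ evaluated at $x-b$. Its slopes are $(f(y)-f(y-h))/h\in[0,\Lambda/h]$ for $y\in\mathbb L$, and they sum to at most $V/\varsigma$. Integrating between $b$ and $b'$ gives $\|w\|_1\le Vt$ and $\|w\|_\infty\le\Lambda t/h$. Also $\|w\|_\infty\le\Lambda$, because $|[b]-[b']|\le4$. Now use $\|w\|^2\le\|w\|_1\|w\|_\infty$. ∎

Since $B_\varsigma$ is the identity, the lemma and (3) give, for $t=|g-g'|$,

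$$
\begin{aligned}
\|\rho_g(F)_i-\rho_{g'}(F)_i\|_1&\le Wt,\\
\|\rho_g(F)_i-\rho_{g'}(F)_i\|&\le2\sqrt{K(F)W}\,\min\{\sqrt t,\ t/\sqrt\varsigma\}.
\end{aligned} \tag{7}
$$

### A.1 Proof of Proposition 1

Write $s=S_k$ and $s'=S_{k+1}$. Run scalar TD on the same data, with $V_0=0$ and

$$
V_{k+1}(s)=(1-\alpha)V_k(s)+\alpha(R_k-g_k+V_k(s')).
$$

Let $V^*=\max_{k\le n}\|V_k\|_\infty$ and $D_{k,i}(x)=F_{k,i}(x)-x+V_k(i)$. Rounding is unbiased, so on $I$,

$$
D_{k+1,s}=(1-\alpha)D_{k,s}+\alpha\,\mathsf S_{R_k-g_k}D_{k,s'}.
$$

We have $D_0=0$ on $I$, and $|D_k|\le2+V^*$ at lattice points of $[-2,W+2]\setminus I$. Induction gives $|D_k|\le2+V^*$ on $I$. Hence $K^*\le3+2V^*$.

To bound $V^*$, put $e_k=V_k-v$ and $\tilde\xi_k=\xi_k+\bar r-g_k$. Then $|\tilde\xi_k|\le2\tau$, and

$$
e_{k+1}(s)=e_k(s)+\alpha(a_k+\tilde\xi_k),\qquad a_k=e_k(s')-e_k(s).
$$

Consider the energy $\mathcal E_k=|e_k|^2-\alpha e_k(S_k)^2\ge\frac12|e_k|^2$, where $|\cdot|$ is the Euclidean norm. Direct expansion gives

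$$
\mathcal E_{k+1}-\mathcal E_k=\begin{cases}2\alpha e_k(s)\tilde\xi_k-\alpha a_k^2+\alpha^2(a_k+\tilde\xi_k)^2,&s'\ne s,\\(1-\alpha)\bigl(2\alpha e_k(s)\tilde\xi_k+\alpha^2\tilde\xi_k^2\bigr),&s'=s.\end{cases}
$$

Since $\alpha\le\frac12$, both expressions are at most $2\alpha e_k(s)\tilde\xi_k+4\tau\alpha^2|e_k(s)|+8\tau^2\alpha^2$. Let $X=\max_{k\le n}|e_k|$, which is a bounded random variable. Using $\mathcal E_0\le\tau^3$ and $n\alpha^2=1$,

$$
\tfrac12X^2\le\tau^3+8\tau^2+4\tau X+2\alpha\max_{l\le n}\Bigl|\sum_{k<l}e_k(S_k)\xi_k\Bigr|+2\alpha X\sum_{k<n}|g_k-\bar r|.
$$

By Doob's inequality, the martingale term has expectation at most $8\tau\|X\|_{L^2}$. By (5), the last term has expectation at most $24\tau\|X\|_{L^2}$. Thus $\frac12\|X\|_{L^2}^2\le9\tau^3+36\tau\|X\|_{L^2}$, which gives $\|X\|_{L^2}\le C\tau^{3/2}$. Finally, $V^*\le X+\tau$. ∎

### A.2 Proof of Theorem 2

Fix a state $i$ and an $\mathcal F_0$-measurable $g\in[0,1]$. Write $\rho_k=\rho_g(F_k)_i$ and $\iota_k=\mathbf 1\{S_k=i\}$. The update is $F_{k+1,i}=F_{k,i}+\alpha\iota_kU_k$, where

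$$
U_k=\mathbf 1_I(\mathsf S_{R_k-g_k}F_{k,S_{k+1}}-F_{k,S_k}),\qquad \mathbb E[U_k\mid\mathcal F_k]=\rho_{g_k}(F_k)_{S_k}.
$$

By (3), each of $\|U_k\|$, $\|\rho_k\|$ and $\|F_{n,i}-F_{0,i}\|$ is at most $\Lambda=2K^*\sqrt W$. Non-expansiveness of $\mathsf S_b$ gives $\|\rho_{k+1}-\rho_k\|\le2\alpha\Lambda$.

The function $w(s)=\mathbb E_sT_i\in[0,\tau]$ satisfies $w(s)-Pw(s)=1-\mathbf 1\{s=i\}/\mu_i$. Therefore

$$
\begin{aligned}
n\rho_g(\bar F)_i=\sum_{k<n}\rho_k
={}&\frac{F_{n,i}-F_{0,i}}{\alpha\mu_i}-\frac1{\mu_i}\sum_{k<n}\iota_k\bigl(U_k-\mathbb E[U_k\mid\mathcal F_k]\bigr)\\
&+\sum_{k<n}\bigl(w(S_{k+1})-Pw(S_k)\bigr)\rho_k+\sum_{k<n}\bigl(w(S_k)-w(S_{k+1})\bigr)\rho_k\\
&+\frac1{\mu_i}\sum_{k<n}\iota_k\bigl(\rho_g(F_k)_i-\rho_{g_k}(F_k)_i\bigr).
\end{aligned}
$$

The first term has norm at most $\tau\sqrt n\Lambda$. The next two are martingales, each with root-mean-square norm at most $\tau\sqrt n\|\Lambda\|_{L^2}$. Summation by parts bounds the fourth by $2\tau(1+\sqrt n)\Lambda$. With $t_k=|g_k-g|$, Proposition 1 and (7) yield

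$$
\|\rho_g(\bar F)_i\|\le Z_i+\frac{2\tau\sqrt{K^*W}}n\sum_{k<n}\min\{\sqrt{t_k},\,t_k/\sqrt\varsigma\},\qquad \mathbb EZ_i^2\le C\tau^5W/n.
$$

In particular, $\mathbb E\max_iZ_i\le C\tau^3\sqrt{W/n}$, because $m\le\tau$. In case (a), $t_k=0$, and (2) finishes the proof.

For (b), take $g=\bar r$. By Cauchy–Schwarz and (5), the second term has expectation at most $C\tau^{11/4}\sqrt W\min\{n^{-1/4},(\varsigma n)^{-1/2}\}$. This minimum is at least $n^{-1/2}$, so (2) proves (b). ∎

## Appendix B. Proofs of Section 5

For $\delta=n^{-1/2}$, we write

$$
W\mathfrak r_n=\delta\sqrt W+\beta,\qquad \beta=\min\bigl\{\delta^{1/2},\ \delta^{3/4}\varsigma^{-1/4},\ \delta\sqrt{W/\varsigma}\bigr\}.
$$

### B.1 Proof of Proposition 3

Abbreviate $K=K(F)$, $\mathbf P=\mathbf P_g$, $\rho=\rho_g(F)$, $B_j=B_{h_j}$ and $\tilde F=\mathcal M_nF$. Define the depth $\operatorname{dep}(y)=\max\{0,\min(y,W-y)\}$. For $z=(i,x)$,

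$$
|\operatorname{dep}(F(z))-\operatorname{dep}(x)|\le K. \tag{8}
$$

The function $\phi_L$ vanishes at depth at most $L$ and equals one at depth at least $2L$. It satisfies $|\phi_L'|\le C/L$ and $|\phi_L''|\le C/L^2$. Set

$$
b_j=\delta\sqrt{KL_j/h_j}=2^{-j/2}b_0,\qquad b=\delta\sqrt{K\min\{L_0,W\}/h_0}.
$$

Since $h_0\ge\max\{\delta,\varsigma\}$, we have $b\le10K\beta$. If $L_0\ge W$, every $\phi_{L_j}$ vanishes, so $\tilde F=F$ and all terms with $j\ge0$ below are absent. Otherwise $b_0=b$.

**Step 1: decomposition.** Let $\Phi_j(y)=\int_0^y\phi_{L_j}$. Summation by parts in (6) gives

$$
\tilde F=F+\sum_{j=0}^J(B_j-B_{j-1})\Phi_j(F).
$$

Since $L_j\ge100K$, the function $\Phi_j(F)$ equals $0$ for $x\le99$ and $\Phi_j(W)$ for $x\ge W-99$. Thus each correction term, and its image under $\mathbf P-1$, vanishes outside $I$. Each summand of (6) is non-decreasing, so $\tilde F$ is a categorical family.

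Define

$$
\mathsf R_j(a,e)=\Phi_j(a+e)-\Phi_j(a)-\phi_{L_j}(a)e,\qquad Q_j(z)=\mathbb E_z\mathsf R_j\bigl(F(z),F(z')-F(z)\bigr).
$$

Then $(\mathbf P-1)\Phi_j(F)=\phi_{L_j}(F)\rho+Q_j$. Because $B_j$ commutes with $\mathbf P$,

$$
\rho_g(\tilde F)=\sum_{j=-1}^JB_j\bigl(\psi_j(F)\rho\bigr)+\sum_{j=0}^J(B_j-B_{j-1})Q_j. \tag{9}
$$

For $0\le j<J$, (8) shows that the $j$th term of the first sum is supported at depths in $[L_j/2,5L_j]$. As $L_{j+1}=2L_j$, at most six terms of that sum are nonzero at any point. Its squared norm is therefore at most $6\sum_j\|\psi_j(F)\rho\|_\mu^2\le6\|\rho\|_\mu^2$.

**Step 2: a local energy inequality.** Fix $j\ge0$ and $y\in\mathbb L\cap[0,h_j)$. Write $\nabla f(i,x)=f(i,x)-f(i,x-y)$, and put

$$
L=L_j,\quad \kappa=K^2/L^2,\quad u=\nabla F,\quad \zeta=(\phi_{L/8}-\phi_{4L})(F),\quad U^2=\int_{\operatorname{dep}(x)\le9L}u^2 .
$$

By (3), $0\le u\le4K$. Telescoping over $x\le9L$ and over $x\ge W-9L$ gives

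$$
\int_{\operatorname{dep}(x)\le9L}u\le y(9L+K)+y(9L+y+K)\le20yL.
$$

Hence $U^2\le80Kh_jL$. Since $\kappa\le\delta/h_j$,

$$
\kappa U\le Cb_j. \tag{10}
$$

For one step $z\to z'$, write $u'=u(z')$ and $\Delta u=u'-u$, and likewise for $\zeta$. Let $\Gamma(z)=\mathbb E_z(\Delta u)^2$. We claim that

$$
\int\zeta^2\Gamma\le C\bigl(U\|\rho\|_\mu+\kappa U^2\bigr). \tag{11}
$$

Expanding and applying Young's inequality,

$$
\begin{aligned}
\Delta(\zeta^2u^2)&=\zeta^2(\Delta u)^2+2\zeta^2u\Delta u+2\zeta u^2\Delta\zeta+(\Delta\zeta)^2u'^2+2\zeta\,\Delta\zeta\,\Delta u\,(u+u')\\
&\ge\tfrac12\zeta^2(\Delta u)^2+2\zeta^2u\Delta u+2\zeta u^2\Delta\zeta-2(\Delta\zeta)^2(u+u')^2 .
\end{aligned}
$$

Apply $\int\mathbb E_z$. The left side gives zero by invariance. We bound the last three terms on the right.

- Where $\zeta\ne0$, (8) gives $11\le\operatorname{dep}(x)\le9L$. Thus $x,x-y\in I$ and $\mathbb E_z\Delta u=\nabla\rho$. The first of the three terms contributes at most $4U\|\rho\|_\mu$ in absolute value.
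- At the same points, Taylor's formula and (3) give $|\mathbb E_z\Delta\zeta|\le C(|\rho|/L+\kappa)$. Since $u\le L$, the second contributes at most $C(U\|\rho\|_\mu+\kappa U^2)$.
- We have $(\Delta\zeta)^2\le C\kappa$, and $\Delta\zeta=0$ unless both $z$ and $z'$ have depth at most $9L$. By invariance, the third contributes at most $C\kappa U^2$.

This proves (11).

**Step 3: the remainders.** By (3) and (8), $Q_j$ vanishes unless $\operatorname{dep}(x)\in[L-3K,2L+3K]$. Hence $\nabla Q_j$ vanishes unless $\operatorname{dep}(F(z))\in[L-8K,2L+8K]$, and there $\zeta=1$.

Translating $z$ by $-y$ changes the two arguments of $\mathsf R_j$ by $-u$ and $-\Delta u$. The second argument stays in $[-2K,2K]$, where $|\partial_a\mathsf R_j|\le C\kappa$ and $|\partial_e\mathsf R_j|\le C\sqrt\kappa$. Therefore

$$
|\nabla Q_j|\le C\zeta\bigl(\kappa u+\sqrt{\kappa\Gamma}\bigr).
$$

By (10) and (11), $\|\nabla Q_j\|_\mu\le C(b_j+\sqrt{b_j\|\rho\|_\mu})$. Both $(1-B_j)Q_j$ and $(1-B_{j-1})Q_j$ are averages of such differences. Summing the geometric series in (9) gives

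$$
\|\rho_g(\tilde F)\|_\mu\le C(\|\rho\|_\mu+b). \tag{12}
$$

**Step 4: changing the gain.** Let $t=|g-g'|$. We have

$$
\rho_{g'}(\tilde F)_i-\rho_g(\tilde F)_i=\mathbf 1_I\sum_{j=-1}^J\mathbb E_i\bigl[(\mathsf S_{R_0-g'}-\mathsf S_{R_0-g})B_j\Psi_j(F_{S_1})\bigr].
$$

Apply Lemma 8 to each term, with $\Lambda=4K$ and $V=\Psi_j(W)$.

- For $j=-1$, $V\le\min\{4L_0,W\}$. Either $h_0=\varsigma$ or $h_0\le2\delta$, so $t\min\{1,t/\varsigma\}\le(\delta+t)^2/h_0$. The norm is at most $4(1+t/\delta)b$.
- For $0\le j<J$, $V\le8L_j$. The norm is at most $6(t/\delta)b_j$.
- For $j=J$, $V\le W$ and $h_J\ge1$. The norm is at most $2t\sqrt{KW}$.

Adding these bounds to (12) and using $b\le10K\beta$ completes the proof. ∎

### B.2 Proof of Theorem 4(a)

Apply Proposition 3 to the last completed run, with $g=\bar R_n$ and $g'=\bar r$. Theorem 2(a) gives $\mathbb E\|\rho_g(\bar F)\|_\mu\le C\tau^{5/2}\sqrt{W/n}$. Convexity gives $K(\bar F)\le K^*$. Proposition 1, (1) and Cauchy–Schwarz then give

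$$
\mathbb E\bigl[K(\bar F)(1+\sqrt n|g-\bar r|)\bigr]\le C\tau^{5/2}.
$$

By (2), $\mathbb E\operatorname{res}(\hat p_N)\le C\tau^3\mathfrak r_n$. Since $n>N/4$, we have $\mathfrak r_n\le2\mathfrak r_N$. The gain bound follows from (1). ∎

### B.3 Proof of Theorem 4(b)

Here $\delta=N^{-1/2}$. Suppose two trajectory laws have Kullback–Leibler divergence at most $\frac12$, and their non-negative losses sum to at least $s$ for every output. By Pinsker's inequality, the laws have a common part of mass at least $\frac12$. Integrating over it shows that every estimator has risk at least $s/4$ under one of them. We use this form of Le Cam's bound.

**Known gain.** Take two states, with each next state uniform and independent of the current reward. Let $\epsilon=\delta/8$. Under model $\pm$, the reward is Bernoulli$(\frac12\pm\epsilon)$ in state 1 and Bernoulli$(\frac12\mp\epsilon)$ in state 2. Both models have gain $\frac12$ and $\tau=3$. The divergence is at most $4N\epsilon^2/(\frac14-\epsilon^2)<\frac12$.

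For any $F$, the two residual functions in state 1 differ by

$$
2\epsilon\,\mathbf 1_I(\mathsf S_{1/2}-\mathsf S_{-1/2})\tfrac{F_1+F_2}2 .
$$

Since $\theta_d-\theta_1\ge1$, the means of $\Pi_{1/2}u$ and $\Pi_{-1/2}u$ differ by at least $\frac12$ for every $u\in\Delta_d$. The displayed function thus has $\|\cdot\|_1\ge\epsilon W$, and hence $\|\cdot\|\ge\epsilon\sqrt W$. Le Cam's bound gives risk at least $\delta/(32\sqrt W)$.

This also proves the unknown-gain bound when $\beta\le C_0\delta\sqrt W$, where $C_0\ge3$ is an absolute constant chosen below. Assume from now on that $\beta>C_0\delta\sqrt W$. Then $\varsigma\le\frac18$ and $\delta W\le1$, so $\beta\le\sqrt\delta\le W^{-1/2}$.

**Two one-state models.** Choose $a\in\mathbb L\cap[\frac18,\frac14]$. For $0<t\le\delta/16$, put $\epsilon=t/a\le\delta/2$. The rewards are $\frac12\pm a$, with equal probabilities in model 0 and probabilities $(1\pm\epsilon)/2$ in model 1. The gains are $\frac12$ and $\frac12+t$, and the divergence is at most $N\epsilon^2\le\frac14$. With $Af(x)=\frac12(f(x+a)-f(x-a))$, the correctly centered kernels are

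$$
\mathbf P^0f(x)=\tfrac12\bigl(f(x+a)+f(x-a)\bigr),\qquad \mathbf P^1=\mathsf S_{-t}(\mathbf P^0-\epsilon A). \tag{13}
$$

If $\delta/16\le\varsigma$, take $t=\delta/16$ and $h=\varsigma$. Otherwise take $t=h=\varsigma\lfloor\delta/(16\varsigma)\rfloor$. In both cases $\delta/32\le t\le h\le\max\{\varsigma,\delta/16\}\le a$, and

$$
\mathsf S_{-t}=1+\kappa D,\qquad \kappa=t/h,\qquad Df(x)=f(x+h)-f(x).
$$

Let $F$ be any output, with residual functions $\rho^0,\rho^1$ in the two models. Put $\eta=\|\rho^0\|+\|\rho^1\|$. We assume $\eta\le c_1\beta$, for an absolute $c_1\le10^{-3}$, and derive a contradiction.

**Step 1: coarse increments.** For $y\in\mathbb L\cap(0,a]$, let $q_y=\lceil(W-y)/a\rceil\le9W$ and

$$
e_k(y)=F(y+ka)-F(y+(k-1)a),\qquad 0\le k\le q_y.
$$

These increments sum to $W$. Since $W/a\le q_y+1\le W/a+2$, their mean lies in $[\frac1{10},a]$. For $k<q_y$,

$$
e_{k+1}(y)-e_k(y)=2\rho^0(y+ka).
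$$

Each increment is therefore within $2s(y)$ of the mean, where $s(y)=\sum_{k<q_y}|\rho^0(y+ka)|$. Cauchy–Schwarz gives $\varsigma\sum_ys(y)^2\le9W\eta^2\le9c_1^2$. As $AF(y+ka)=\frac12(e_k(y)+e_{k+1}(y))$, we obtain

$$
\|\mathbf 1_IAF\|\le C\sqrt W. \tag{14}
$$

Moreover, some $y$ has $s(y)^2\le72c_1^2$. By monotonicity, $F(a)\ge F(y)=e_0(y)\ge\frac1{20}$.

**Step 2: the endpoint jump.** For $x\in\mathbb L\cap(0,h]$, we have $F(x-a)=0$, so

$$
F(x)=\tfrac12F(x+a)-\rho^0(x)\ge\tfrac1{40}-|\rho^0(x)|.
$$

Define $G_k(y)=DF(ka+y)$ for $y\in\mathbb L\cap(-h,0]$, extended by zero. Since $\eta\le c_1\sqrt{32h}$,

$$
\|G_0\|\ge\sqrt h/40-\eta\ge\sqrt h/80. \tag{15}
$$

**Step 3: its repetitions.** Let $L=\lfloor\min\{W,\kappa^{-1/2}\}\rfloor\ge1$. For $1\le k\le2L$, the windows $(ka-h,ka]$ are disjoint, and their lattice points $x$ satisfy $x,x+h\in I$. At these points, (13) gives

$$
\kappa DF=\rho^1-\mathsf S_{-t}(\rho^0-\epsilon\mathbf 1_IAF).
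$$

Also, $H_k=G_{k+1}-2G_k+G_{k-1}$ satisfies $H_k(y)=2D\rho^0(ka+y)$ on $\mathbb L\cap(-h,0]$. Using (14),

$$
\kappa\Bigl(\sum_{k=1}^{2L}\|G_k\|^2\Bigr)^{1/2}\le\eta+C\delta\sqrt W,\qquad \Bigl(\sum_{k=1}^{2L}\|H_k\|^2\Bigr)^{1/2}\le4\eta. \tag{16}
$$

**Step 4: interpolation.** For $1\le k\le L$,

$$
G_0=2G_k-G_{2k}+\sum_{l=1}^{2k-1}\min\{l,2k-l\}H_l .
$$

Averaging over $k$ and using (16) and Cauchy–Schwarz,

$$
\|G_0\|\le\frac{3(\eta+C\delta\sqrt W)}{\kappa\sqrt L}+6L^{3/2}\eta .
$$

Since $\kappa L^2\le1$, (15) gives

$$
\kappa\sqrt{Lh}/80\le9\eta+C\delta\sqrt W\le(9c_1+C/C_0)\beta .
$$

On the other hand, $t\ge\delta/32$ and $h\le\max\{\varsigma,\delta\}$ imply

$$
\kappa\sqrt{Lh}\ge2^{-1/2}\min\{t\sqrt{W/h},\ t^{3/4}h^{-1/4}\}\ge c\beta .
$$

Here $c$ and $C$ do not depend on $c_1$ or $C_0$. Choosing $c_1$ small and $C_0$ large gives a contradiction.

Thus the two residuals of every output sum to $\eta/W>c_1\beta/W\ge c_1\mathfrak r_N/2$. Le Cam's bound finishes the proof. ∎

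## Appendix C. Proofs of Section 6

### C.1 Proof of Proposition 5

Let $X_k=-\sum_{l<k}[R_l-\bar r]$, with conditionally independent roundings, and let $T=\min\{k:|X_k|\ge W\}$. The process $M_k=X_k-v(S_k)+v(S_0)$ is a martingale. Its increments have conditional second moment at least $s(S_k)$, where $s(i)=\mathbb E_i\xi_0^2\le4\tau^2$. Since $|M_{k\wedge T}|\le W+2+2\tau$,

$$
\mathbb E_i\sum_{l<k\wedge T}s(S_l)\le(W+2+2\tau)^2 .
$$

The function $w(j)=\mathbb E_j\sum_{l<T_1}(s(S_l)-\sigma^2)$ satisfies $w-Pw=s-\sigma^2$ and $|w|\le4\tau^3$. By optional stopping, the left side above is at least $\sigma^2\mathbb E_i(k\wedge T)-8\tau^3$. Hence $\mathbb E_iT\le C\tau^3\sigma^{-2}W^2$.

For every $x\in I$, the walk $x+X_k$ leaves $I$ no later than $T$. With $\rho=\mathbf 1_I(\mathbf P_{\bar r}f-f)$, Dynkin's formula at its exit time gives

$$
|f_i(x)|\le\mathbb E_i\sum_{k<T}|\rho_{S_k}(x+X_k)|.
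$$

The time $T$ does not depend on $x$, so Minkowski's inequality proves the norm bound.

A fixed point exists by Brouwer's theorem. Applying the bound to the difference of two fixed points proves uniqueness. Finally, $F_i^\star(x)-x+v(i)$ is a martingale along the walk until it exits $I$, and its absolute value at exit is at most $2+\tau$. Thus $|F_i^\star(x)-x|\le2+2\tau$ on $I$. ∎

### C.2 Proof of Theorem 6

**Upper bound.** In this part, constants may depend on $\tau_0$ and $\sigma_0$. Consider the last completed run, with $\delta=n^{-1/2}$, and let $f=\bar F-F^\star$. Propositions 1 and 5 give $\mathbb E\|f\|_\infty\le C$. Theorem 2(a), (1) and (7) give

$$
\mathbb E\max_i\|\rho_{\bar r}(\bar F)_i\|_1\le CW\delta,\qquad \mathbb E\max_i\|\rho_{\bar r}(\bar F)_i\|\le C\delta\sqrt{W/\varsigma}.
$$

We bound $\|f_i\|$ in three ways. First, $\|f_i\|\le\sqrt W\|f\|_\infty$. Second, $\|f_i\|^2\le\|f\|_\infty\|f_i\|_1$, to which we apply Cauchy–Schwarz and Proposition 5 with $q=1$. Third, we apply Proposition 5 with $q=2$. Together these give

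$$
\mathbb E\max_i\|f_i\|\le C\min\bigl\{\sqrt W,\ \sqrt{W^3\delta},\ W^{5/2}\delta/\sqrt\varsigma\bigr\}=CW\mathfrak d_n\le2CW\mathfrak d_N .
$$

**Lower bound.** Use the models (13), now with

$$
\delta=N^{-1/2},\qquad t=\min\{\delta/16,\ 10^{-3}W^{-2}\},\qquad w=2\max\{\varsigma,W^2t\}\le\tfrac1{500}.
$$

Both have $\sigma^2\ge a^2(1-\epsilon^2)>1/100$. Let $F^0$ and $F^1$ be their fixed points.

The increments $e_k(y)$ of $F^0$, defined as in B.3, are constant in $k$. Hence $F^0(y+ka)=W(k+1)/(q_y+1)$ and $0\le AF^0\le a$ on $I$. Put $q=\lceil W/a\rceil$. Then $q_a+1=q$ and $q_\varsigma\le q$, so for $0<ka\le3W/4$,

$$
F^0(ka+\varsigma)-F^0(ka)\ge W\Bigl(\frac{k+1}{q+1}-\frac kq\Bigr)\ge\frac1{40}. \tag{17}
$$

Fix a $C^2$ function $\omega:\mathbb R\to[0,1]$, supported in $[\frac14,\frac34]$ and equal to one on $[\frac38,\frac58]$. Define a sum of disjoint tents,

$$
\varphi(x)=\sum_k\omega(ka/W)\,(1-|x-ka|/w)_+ .
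$$

On its support, (13) and $\epsilon a=t$ give $(\mathbf P^1-1)F^0\ge(\mathsf S_{-t}-1)F^0-t$.

The difference $F^0(x+[t])-F^0(x)$ is non-negative, and it includes the jump (17) when $ka-[t]<x\le ka$. Such lattice points have total mass $[t]$, whose mean is $t$. They lie within $t\le w/2$ of $ka$, where the tent is at least $\frac12$. Each tent has $\|\cdot\|_1\le2w$. Therefore

$$
\langle\varphi,(\mathbf P^1-1)F^0\rangle\ge t\bigl(\tfrac1{80}-2w\bigr)\sum_k\omega(ka/W)\ge ctW. \tag{18}
$$

Since $(\mathbf P^1-1)F^1=0$ on $I$, the left side equals $\langle(\mathbf P^{1*}-1)\varphi,F^0-F^1\rangle$. The adjoint satisfies

$$
(\mathbf P^{1*}-1)\varphi=\mathsf S_t(\mathbf P^0-1)\varphi+\epsilon\,\mathsf S_tA\varphi+(\mathsf S_t-1)\varphi .
$$

The first term involves only second differences of $k\mapsto\omega(ka/W)$, so it is pointwise $O(W^{-2})$. The other two are bounded by $\epsilon\le W^{-2}$ and $t/w\le W^{-2}$. All three are supported on $O(W)$ intervals of length $O(w)$. Hence $\|(\mathbf P^{1*}-1)\varphi\|\le CW^{-2}\sqrt{wW}$.

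Write $s=W^2t\ge c\min\{1,W^2\delta\}$. By (18) and Cauchy–Schwarz,

$$
W^{-1}\|F^0-F^1\|\ge cW^{-1/2}\min\{\sqrt s,\ s/\sqrt\varsigma\}\ge c\,\mathfrak d_N .
$$

The triangle inequality and Le Cam's bound finish the proof. ∎

### C.3 Proof of Theorem 7

Fix the process and the grid. The bounds of Theorem 2(b) and (1) are summable over $n=4,8,16,\dots$. Thus $\operatorname{res}(\bar p_N)\to0$ and $\hat g_N\to\bar r$ a.s., and every limit point of $\bar p_N$ is a fixed point. Since $L_0\ge100\sqrt\varsigma\,n^{1/4}$, we have $\hat p_N=\bar p_N$ for all large $N$.

Let $\mathcal N$ be the finite-dimensional space of functions $u$ that vanish outside $\mathcal S\times I$ and satisfy $\mathbf P_{\bar r}u=u$ on it. Any two fixed points differ by an element of $\mathcal N$. If $\mathcal N=\{0\}$, compactness finishes the proof. Otherwise Proposition 5 forces $\sigma=0$. Then $\xi_k=0$ a.s., and (1) gives $|\bar R_n-\bar r|\le2\tau/n$.

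Fix $u\in\mathcal N$. Invariance gives

$$
\int\mathbb E_z(u(z')-u(z))^2=2\int u\,(u-\mathbf P_{\bar r}u)=0,
$$

so $u(z')=u(z)$ a.s. from every $z$. A change of variables shows that, for almost every transition $(s,r,s')$ and every bounded $f$,

$$
\langle u_s,\mathsf S_{r-\bar r}f\rangle=\langle u_{s'},f\rangle .
$$

Within a run of length $n$, put $c_k(i)=\langle u_i,F_{k,i}\rangle$. By this identity and Lemma 8,

$$
c_{k+1}(S_k)=c_k(S_k)+\alpha\bigl(c_k(S_{k+1})-c_k(S_k)+e_k\bigr),\qquad |e_k|\le2\tau W\|u\|_\infty/n .
$$

The quantity $\sum_ic_k(i)-\alpha c_k(S_k)$ changes by $\alpha e_k$ if $S_{k+1}\ne S_k$, and by $(1-\alpha)\alpha e_k$ otherwise. The $c_k(i)$ are uniformly bounded, so

$$
\sum_i\langle u_i,\bar F_i-F_{0,i}\rangle=O(n^{-1/2}).
$$

Apply this to a basis of $\mathcal N$. Almost surely, every limit point $F$ is a fixed point with $F-F_0$ orthogonal to $\mathcal N$ in the inner product $\sum_i\langle\cdot,\cdot\rangle$. By Pythagoras' theorem, $F$ is the unique fixed point nearest to the uniform family $F_0$. Compactness gives convergence. ∎
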